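# Optimal Scaling for Metropolis–Hastings Algorithms on Bimodal Product Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study random-walk Metropolis (RWM) and Langevin (MALA) algorithms whose target is an equal mixture of a $d$-fold product density and its mirror image. The one-dimensional factor is assumed smooth, with unit-variance normal tails. We find the exact asymptotics of the spectral gap for proposal variances of order $d^{-1}$, and the leading exponential correction for all larger variances tending to 0. For RWM there is a threshold in the separation of the modes. Below it, the best small variance has order $d^{-1}$, but the corresponding acceptance rate is not universal. Above it, the optimal acceptance rate is exponentially small. For MALA, the best small variance has order $d^{-1}$ and acceptance rate tending to 1. With its usual variance, of order $d^{-1/3}$, MALA is slower than conventionally tuned RWM by a factor $\exp\{(c+o(1))d^{2/3}\}$, with $c$ explicit.

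*Key words and phrases:* Capacity, Langevin algorithm, metastability, mixture distribution, optimal scaling, spectral gap.

## 1. INTRODUCTION

A Metropolis–Hastings algorithm with target density $\pi$ on $\mathbf R^d$ and proposal density $q$ accepts a move from $x$ to $y$ with probability $\alpha(x,y)=Q(x,y)/\{\pi(x)q(x,y)\}$, where

$$Q(x,y)=\min\{\pi(x)q(x,y),\ \pi(y)q(y,x)\}.\tag{1}$$

RWM proposes from $N(x,\sigma^2I_d)$, and MALA from $N(x+\frac{\sigma^2}2\nabla\log\pi(x),\sigma^2I_d)$.

For smooth product targets, the choice of $\sigma$ is well understood. RWM should have $\sigma^2$ of order $d^{-1}$ and acceptance rate 0.234 [Roberts, Gelman and Gilks (1997)]. MALA should have $\sigma^2$ of order $d^{-1/3}$ and acceptance rate 0.574, and it is then much the faster of the two [Roberts and Rosenthal (1998)].

### 1.1 A First Example

Consider the target

$$\pi=\tfrac12N(-me_1,I_d)+\tfrac12N(me_1,I_d),\qquad m=\mu\sqrt d.\tag{2}$$

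Roberts and Rosenthal (2001, Section 7.2) use the case $\mu=1/2$ to show where their theory stops. They point out that the diffusion description fails, and state that convergence takes at least exponential time. In their Section 5, on random fields, they argue that coexisting phases require large jumps and so drive the optimal acceptance rate to 0.

What, then, is the optimal scaling for (2), and does MALA keep its advantage?

We shall see that RWM behaves differently on the two sides of $\mu=1$. For $\mu<1$, its optimal variance still has order $d^{-1}$, and its optimal acceptance rate stays away from 0. For $\mu>1$, the optimal variance has a positive limit. MALA loses its advantage for every $\mu>0$: tuned to 0.574, it is slower than RWM tuned to 0.234 by more than any power of $d$.

### 1.2 Measuring Efficiency

Mean squared jump distance cannot detect rare passages between modes. We therefore use the (right) spectral gap

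$$\mathrm{Gap}(\sigma)=\inf_v\frac{\mathcal E(v)}{\mathrm{Var}_\pi(v)},\qquad \mathcal E(v)=\frac12\iint Q(x,y)\,(v(y)-v(x))^2\,dx\,dy.\tag{3}$$

For our targets, the gap also determines the autocorrelation times of coordinate functions which distinguish the modes; see (10). We call a sequence $\sigma_d$ in a given range *optimal* over that range if the ratio of $\mathrm{Gap}(\sigma_d)$ to the supremum over the range tends to 1.

### 1.3 Goal of This Paper

Our goal is to evaluate (3) accurately enough to optimize it. The gap is exponentially small, and in the important range $\sigma^2\asymp d^{-1}$ the scaling changes it only by a constant factor. We must therefore identify that constant.

The closest earlier work we know is that of Mangoubi, Pillai and Smith (2018, 2021). They show that RWM and idealized Hamiltonian Monte Carlo have the same logarithmic gap asymptotics on a one-dimensional normal mixture. Gap bounds for mixtures also follow from decomposition methods [Madras and Randall (2002), Qin (2026)]. General bounds for RWM follow from isoperimetry [Andrieu, Lee, Power and Wang (2024)] or from a Poincaré inequality [Andrieu and Power (2026)]. These results do not determine the constant we need. Other failures of the $d^{-1/3}$ scaling for MALA are known, but they concern unimodal targets [Christensen, Roberts and Rosenthal (2005), Chewi et al. (2021)].

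Expressing a small eigenvalue through a capacity is a standard idea in metastability [Bovier and den Hollander (2015)]. Here the dimension grows and the barrier is only as wide as one step, so the relevant capacity is that of a jump chain.

### 1.4 Outline of This Paper

Section 2 gives the asymptotics of the gap. Sections 3 and 4 deduce the optimal scalings for RWM and MALA. Section 5 returns to (2) and allows proposals of every size. Proofs are in the Appendix.

## 2. MIXTURES OF TWO PRODUCT DENSITIES

Throughout, we take

$$\pi=\tfrac12(\pi_++\pi_-),\qquad \pi_\pm(x)=\prod_{i=1}^df(\pm x_i).\tag{4}$$

We assume that the density $f$ is positive, smooth and not even, and that $g=\log f$ satisfies $g''=-1$ outside a compact set. The shape of $f$ on that set is unrestricted. Up to a rotation, (2) is the case $f=N(\mu,1)$.

Put

$$\rho=\int\sqrt{f(x)f(-x)}\,dx<1,\qquad f_*(x)=\frac{\sqrt{f(x)f(-x)}}{\rho},\qquad u(x)=\frac{g(x)-g(-x)}2 .$$

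With $\pi_*(x)=\prod f_*(x_i)$ and $S(x)=\sum u(x_i)$, we have

$$\pi_\pm=\rho^d\pi_*e^{\pm S},\qquad \pi=\rho^d\pi_*\cosh S.\tag{5}$$

Thus the modes meet on the surface $S=0$, where coordinates look like draws from $f_*$. Write $\mathsf E_*$ for expectation under $f_*$. Write $\varphi_\sigma$ for the centered normal density with covariance $\sigma^2$ times the identity, in any dimension. Define

$$I=\mathsf E_*[(\log f_*)'^2],\qquad J=\mathsf E_*[u'^2],\qquad \varepsilon_d=\frac{\rho^d\varphi_1(0)}{\sqrt{d\,\mathsf E_*[u^2]}}.\tag{6}$$

In (2), these are $I=1$, $J=\mu^2$ and $\varepsilon_d=\varphi_1(m)/m$.

### 2.1 Proposal Variances of Order $d^{-1}$

For $\ell>0$, let $n=\varphi_{\ell\sqrt J}$ and $\xi\sim N(-\ell^2I/2,\ell^2I)$. We define a symmetric kernel on $\mathbf R$. For RWM it is

$$Q_\ell(t,t')=n(t'-t)\,\mathsf E\min\{\cosh t,\ e^\xi\cosh t'\},\tag{7}$$

and for MALA it is

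$$Q_\ell(t,t')=\min\Big\{n\big(t'-t-\tfrac{\ell^2J}2\tanh t\big)\cosh t,\ \ n\big(t-t'-\tfrac{\ell^2J}2\tanh t'\big)\cosh t'\Big\}.\tag{8}$$

Both describe chains with invariant measure $\cosh t\,dt$. The first is RWM with the noisy acceptance rule of Ceperley and Dewing (1999), and the second is one-dimensional MALA. Call $\psi$ *admissible* if $\psi-\mathrm{sign}\in L^2(\cosh t\,dt)$. The capacity between $-\infty$ and $+\infty$ is

$$\kappa(\ell)=\inf_{\psi\ \rm admissible}\mathcal E_\ell(\psi),\qquad \mathcal E_\ell(\psi)=\frac12\iint Q_\ell(t,t')(\psi(t')-\psi(t))^2\,dt\,dt'.\tag{9}$$

**THEOREM 1.** *Consider RWM or MALA on the target* (4). *If $\sigma_d^2d\to\ell^2\in(0,\infty)$, then*

$$\mathrm{Gap}(\sigma_d)/\varepsilon_d\to\kappa(\ell)\in(0,\infty).$$

*If $\sigma_d^2d\to0$, the limit is 0.*

The capacity $\kappa$ thus takes over the role played by the diffusion speed for product targets.

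### 2.2 Larger Proposal Variances

**THEOREM 2.** *Consider the target* (4). *If $\sigma_d\to0$ and $\sigma_d^2d\to\infty$, then*

$$\frac1{\sigma_d^2d}\log\frac{\mathrm{Gap}(\sigma_d)}{\varepsilon_d}\longrightarrow\begin{cases}(J-I)/8,&\text{for RWM},\\ -J/72,&\text{for MALA}.\end{cases}$$

For RWM, longer steps lower the acceptance rate, which costs $I/8$. They also let the chain jump across the region of lowest density, which gains $J/8$.

For MALA, the drift along $\nabla S$ has coefficient $\tanh S$. It points away from the surface $S=0$ on both sides, and reverses over a distance much shorter than one step. An asymptotically best route across stops inside this thin layer, at $\tanh S=-1/3$ and $\tanh S=1/3$. This is the origin of the constant $1/72$.

**REMARK.** Suppose $\sigma_d\to0$ and $\sigma_d^2d$ is bounded below. Let $k$ be a fixed square-integrable function of the first coordinate with $\Delta=\{\pi_+(k)-\pi_-(k)\}/2\ne0$. Its integrated autocorrelation time satisfies

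$$\tau_k\sim\frac{2\Delta^2}{\mathrm{Var}_\pi(k)\,\mathrm{Gap}(\sigma_d)}.\tag{10}$$

In this range, all such functions therefore rank the scalings in the same way.

## 3. OPTIMAL SCALING OF RWM

**THEOREM 3.** *Consider RWM on the target* (4).

(i) *Suppose $J<I$. There is $\sigma_0>0$, depending only on $f$, with the following property. If $\sigma_d$ is optimal over $(0,\sigma_0]$, then $\sigma_d\sqrt d$ stays in a compact subset of $(0,\infty)$, and each of its limit points $\ell$ maximizes $\kappa$. Along the corresponding subsequence, the acceptance rate tends to $2\Phi(-\ell\sqrt{\mathsf E_f[g'^2]}/2)$.*

(ii) *Suppose $J>I$. If $\sigma_d$ is optimal over $(0,\infty)$, then $\sigma_d$ is bounded away from 0, $\mathrm{Gap}(\sigma_d)/\varepsilon_d$ grows exponentially in $d$, and the acceptance rate decays exponentially in $d$.*

The threshold has a geometric meaning. At typical points under $\pi_*$,

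$$\nabla\log\pi_+\cdot\nabla\log\pi_-\approx(I-J)d.$$

Increasing $\sigma^2$ beyond order $d^{-1}$ helps when these two gradients make an obtuse angle. In (2), this happens when the spheres of radius $\sqrt d$ about the two centers are disjoint.

## 4. OPTIMAL SCALING OF MALA

**THEOREM 4.** *Consider MALA on the target* (4).

(i) *There is $\sigma_0>0$, depending only on $f$, with the following property. If $\sigma_d$ is optimal over $(0,\sigma_0]$, then $\sigma_d\sqrt d$ stays in a compact subset of $(0,\infty)$, its limit points maximize $\kappa$, and the acceptance rate tends to 1.*

(ii) *For any fixed $\ell,\ell'>0$,*

$$\frac{\mathrm{Gap}_{\rm MALA}(\ell d^{-1/6})}{\mathrm{Gap}_{\rm RWM}(\ell'd^{-1/2})}=\exp\Big\{-\Big(\frac{J\ell^2}{72}+o(1)\Big)d^{2/3}\Big\}.$$

Part (ii) covers the tunings prescribed by the 0.574 and 0.234 rules, and reverses the usual ranking of the two algorithms. By part (i) and Theorem 1, even the best small scaling of MALA gains at most a constant factor over conventionally tuned RWM.

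## 5. THE NORMAL EXAMPLE

For (2), we can also treat large proposals. Put

$$\rho(\sigma)=\Big(1+\frac{\sigma^2}4\Big)^{-1/2}\exp\Big\{-\frac{\mu^2}{2(1+\sigma^2/4)}\Big\}.\tag{11}$$

**THEOREM 5.** *Consider the target* (2).

(i) *If $0<\mu<1$, then Theorems* 3(i) *and* 4(i) *hold for sequences optimal over all of $(0,\infty)$. For either algorithm,*

$$\sup_\sigma\mathrm{Gap}(\sigma)\sim\frac{\varphi_1(m)}m\max_\ell\kappa(\ell).$$

(ii) *The limit points, as $d\to\infty$, of the optimal RWM acceptance rate tend to $0.234$ (to three decimal places) as $\mu\downarrow0$, and to $0$ as $\mu\uparrow1$.*

(iii) *If $\mu>1$, then for RWM*

$$\sup_\sigma\mathrm{Gap}(\sigma)^{1/d}\to\max_\sigma\min\{\rho(\sigma),(1+\sigma^2)^{-1/2}\},$$

*and optimal scalings converge to the unique maximizer. For $1<\mu^2\le3/(4-e)$, the limit is $1/(\mu\sqrt e)$ and the optimal variance tends to $4(\mu^2-1)$.*

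In particular, for $\mu=1/2$ the best relaxation time of either algorithm is asymptotic to a constant times $\sqrt d\,e^{d/8}$, and large jumps do not help.

## 6. DISCUSSION

Each component of (4) is a target to which the classical rules apply. The stationary acceptance rate reflects behavior within these components, whereas the gap is determined where they meet. In (2), allowing for passage between modes can push the optimal acceptance rate of RWM toward 0, while it pushes that of MALA to 1.

These are asymptotic statements about exponentially slow chains. For (2), the exponent lost by the 0.574 rule is about $0.038\mu^2d^{2/3}$, which is modest in low dimensions.

We have not shown that $\kappa$ has a unique maximizer, and we have not treated optimal RWM scaling at $J=I$. For general $f$, Theorems 3(i) and 4(i) make no comparison with scalings above $\sigma_0$.

## APPENDIX: PROOFS

### A.1 Notation and Tail Bounds

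Write $h=\sigma^2$, $T=hd$ and $\Theta=JT$, and let $Z\sim N(0,I_d)$. Constants $c,C>0$ may depend on $f$, and on a positive lower bound for $T$ when one is assumed. All arguments apply equally along subsequences of dimensions.

Put $G=\log\pi_*$. For a pair $(x,y)$, write

$$t=S(x),\quad t'=S(y),\quad\delta=t'-t,\quad\xi=G(y)-G(x),\quad\beta=\tanh t,\quad\beta'=\tanh t'.$$

Let $\bar Q=Q/\varepsilon_d$ and $\Lambda=\rho^d\pi_*/\varepsilon_d$, so that $\pi_\pm=\varepsilon_de^{\pm S}\Lambda$.

Under $f_*$, the variable $u$ has mean 0 and finite variance, and its support contains an interval. The nonlattice local limit theorem [Stone (1965)] therefore gives

$$\Lambda(S\in A)\to|A|\ \text{ for fixed bounded intervals }A,\qquad \Lambda(S\in A)\le C(1+|A|)\ \text{ for all intervals }A.\tag{12}$$

Write $\log\pi=-|x|^2/2+W$ and $\log\pi_\pm=-|x|^2/2+W_\pm$. By the tail assumption, $S$ and $W_\pm$ have bounded Hessians. Also, each $F\in\{S,W_\pm,W\}$ satisfies

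$$|\nabla F|\le C\sqrt d,\qquad|x\cdot\nabla F-F|\le Cd,\qquad|F(ax)-aF(x)|\le C(1-a)d\quad(\tfrac12\le a\le1).\tag{13}$$

For $W$, the first two bounds hold because $\nabla W$ is a convex combination of $\nabla W_\pm$, and the same combination of $W_\pm$ is within $\log2$ of $W$. The third bound follows from the second by differentiating $F(ax)/a$.

**LEMMA 1.** *Let $\sigma\le1$ and $Y\sim q(x,\cdot)$. Put $U=S(Y)-aS(x)$, where $a=1$ for RWM and $a=1-h/2$ for MALA. Then $\mathsf EU^2\le C(T+T^2)$ and $\mathsf Ee^{4|U|}\le2e^{CT}$. For $M\ge M_0\ge0$,*

$$\iint_{t>M,\ t'<M_0}\bar Q\le Ce^{CT+4M_0-M},\tag{14}$$

*and the same bound holds on the mirror image of this region.*

**PROOF.** The proposal mean is within $Ch\sqrt d$ of $ax$. By (13) and the Hessian bound, $|\mathsf EU|\le CT$. As a function of $Z$, $U$ is $C\sqrt T$-Lipschitz, so Gaussian concentration gives both moment bounds. For $t>0$, it follows that $\mathsf P(S(Y)<M_0)\le2e^{CT+4M_0-2t}$. Now use $\bar Q\le\Lambda(x)q(x,y)\cosh t$ and (12). ∎

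### A.2 Mixing within a Mode

Say that the chain has *overlap* $\gamma$ if its transition laws $P(x,\cdot)$ and $P(x',\cdot)$ share mass at least $\gamma$ whenever $|x-x'|\le\sigma$. Combining overlap with isoperimetry goes back to Lovász and Simonovits (1993). The RWM case of the next lemma follows the approach of Andrieu, Lee, Power and Wang (2024).

**LEMMA 2.** *For $\sigma\le1$, both algorithms have overlap $e^{-C(1+T)}$. On the target* (2), *RWM has overlap $c(1+h)^{-d/2}$ for every $\sigma$.*

**PROOF.** By (5) and convexity of $\log\cosh$, we have $\nabla^2\log\pi\ge-KI_d$ for a constant $K$. In (2), we can take $K=1$.

For RWM, suppose $\pi(x)\ge\pi(x')$, so that $\alpha(x,\cdot)\le\alpha(x',\cdot)$. With $Y=x+\sigma Z$, the shared mass is at least

$$\mathsf E\big[\alpha(x,Y)\min\{1,\varphi_\sigma(Y-x')/\varphi_\sigma(Y-x)\}\big].$$

On the event $\{Z\cdot\nabla\log\pi(x)\ge0,\ Z\cdot(x'-x)\ge-\sigma\}$, the integrand is at least $ce^{-Kh|Z|^2/2}$. After tilting by this exponential, the event has probability at least $\frac12-\Phi(-1)$. This gives overlap $c(1+Kh)^{-d/2}$.

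For MALA, let $a=1-h/2$, $q^\circ(x,y)=\varphi_\sigma(y-ax)$ and $y=ax+\sigma Z$. With probability at least 0.9, we have $|Z|^2\le Cd$ and $|Z\cdot w|\le C|w|$ for $w=x,\nabla W(x),\nabla W_\pm(ax)$. On this event,

$$\sigma Z\cdot\nabla W(x),\qquad \sigma Z\cdot\nabla W(y),\qquad W(y)-W(ax)$$

are all $O(1+T)$. For the last two, apply Taylor's theorem to $W_\pm$ and note that each quantity lies between its counterparts for $W_+$ and $W_-$. Hence $q(x,y)\ge e^{-C(1+T)}q^\circ(x,y)$.

For the reverse move, direct calculation gives

$$\log\frac{\pi(y)q(y,x)}{\pi(x)q^\circ(x,y)}=\frac h8(|x|^2-|y|^2)+\Big[W(y)-W(x)+\tfrac12(x-ay)\cdot\nabla W(y)\Big]+O(T).$$

Since $x-ay=(a^{-1}-a)y-\sigma Z/a$, (13) shows that the bracket equals

$$-\frac{(1-a)^2}{2a}W(y)+O(1+T)\ \ge\ -Ch^2\sqrt d\,|x|-C(1+T).$$

The term preceding the bracket is at least $ch^2|x|^2-Ch\sigma|x|-Ch^2d$. Their sum is therefore at least $-C(1+T)$.

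Thus the density of accepted moves dominates $e^{-C(1+T)}q^\circ(x,\cdot)$ on a set of $q^\circ(x,\cdot)$-probability at least 0.9. The total variation distance between $q^\circ(x,\cdot)$ and $q^\circ(x',\cdot)$ is below 0.4, and the result follows. ∎

**LEMMA 3.** *Suppose $T$ is bounded below, $d$ is large and the chain has overlap $\gamma$. Let $v\in L^2(\pi)$ have median $v_\pm$ under $\pi_\pm$, and put $N=\{|S|\le\frac d2\log(1/\rho)\}$. Then*

$$\int(v-v_\pm)^2d\pi_\pm\le Cd\,\mathcal E(v)/\gamma,\tag{15}$$

$$\int_N(v-v_\pm)^2d\pi_\pm\le C\,\mathcal E(v)/\gamma.\tag{16}$$

*If $\mathrm{Gap}<\theta_d$ and $d\theta_d/\gamma\to0$, there is a function $v$ with $|v|\le1$, $v_\pm=\pm1$ and $\mathcal E(v)\le(1+o(1))\theta_d$.*

**PROOF.** Put $r(x)^2=\gamma^{-1}\int P(x,dy)(v(y)-v(x))^2$. With norms in $L^2(\pi_\pm)$, we have $\|r\|^2\le4\mathcal E(v)/\gamma$. The triangle inequality for the shared part of the two transition laws gives

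$$|v(x)-v(x')|\le r(x)+r(x')\qquad\text{if }|x-x'|\le\sigma.$$

This is a pointwise gradient bound of the kind used by Hajłasz (1996).

The increasing map carrying $N(0,1)$ to $f$ is Lipschitz, because its derivative is continuous and tends to 1 in both tails. By Gaussian isoperimetry, the $\sigma$-neighborhood of a set $B$ therefore has $\pi_\pm$-measure at least $\Phi(\Phi^{-1}(\pi_\pm(B))+c\sigma)$. If $\pi_\pm(B)\le p\le\frac12$, this is at least $(1+k)\pi_\pm(B)$, where $k=c\min\{1,\sigma\sqrt{\log(1/p)}\}$.

Suppose $\pi_\pm(v>0)\le p$. For $s>0$, the $\sigma$-neighborhood of $\{v-r>s\}$ lies in $\{v+r>s\}$. Integrating against $2s\,ds$ gives

$$\sqrt{1+k}\,\|(v-r)^+\|\le\|(v+r)^+\|\le\|(v-r)^+\|+2\|r\|.$$

Consequently,

$$\|v^+\|^2\le C\mathcal E(v)/(\gamma k^2).\tag{17}$$

Applying (17) with $p=\frac12$ to $v-v_\pm$ and its negative proves (15).

Next put $b^2=\rho^{-d/4}\|v-v_\pm\|^2$, so that $\pi_\pm(|v-v_\pm|>b)\le\rho^{d/4}$. For $p=\rho^{d/4}$ we have $k\ge c$, so (17) gives $\|(|v-v_\pm|-b)^+\|^2\le C\mathcal E(v)/\gamma$. By (5), $\pi_\pm(N)\le\rho^{d/2}$. Hence $b^2\pi_\pm(N)\le C\mathcal E(v)/\gamma$ by (15), and (16) follows.

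Finally, choose $v$ with mean 0, variance 1 and $\mathcal E(v)<\theta_d$. By (15), $v_++v_-\to0$ and $v_+^2+v_-^2\to2$, so $|v_+-v_-|\to2$. Make an affine change to obtain medians $\pm1$, and then truncate to $[-1,1]$. ∎

### A.3 Moves near the Surface $S=0$

Assume here that $\sigma\to0$ and $T$ is bounded below. Let $D$ be the set of $x$ at which

$$|\nabla G|^2,\qquad|\nabla S|^2,\qquad\nabla G\cdot\nabla S,\qquad\Delta G,\qquad\Delta S$$

are within $\sqrt\sigma\,d$ of their $\pi_*$-means. By parity and integration by parts, these means are $Id$, $Jd$, $0$, $-Id$ and $0$.

With $z=y-x$, call $(x,y)$ *regular* if $x\in D$, $|z|\le2\sigma\sqrt d$ and, for $F=G$ and $F=S$,

$$\big|F(y)-F(x)-z\cdot\nabla F(x)-\tfrac h2\Delta F(x)\big|\le\sqrt\sigma\,T,\qquad\big|z\cdot(\nabla F(y)-\nabla F(x))-h\Delta F(x)\big|\le\sqrt\sigma\,T.$$

Define

$$q_b(x,\cdot)=N\big(x+\tfrac h2(\nabla G(x)+b\nabla S(x)),\,hI_d\big),\qquad R(x,y)=\sqrt{\Lambda(x)\Lambda(y)}\,\varphi_\sigma(z)\,e^{IT/8}.$$

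The MALA proposal from $x$ is $q_\beta(x,\cdot)$. We write $\approx$ and $\lesssim$ for equality and inequality up to a uniform factor $e^{o(T)}$.

**LEMMA 4.** *We have $\Lambda(D^c)\le Ce^{-c\sigma d}$. From $x\in D$, a proposal drawn from RWM, or from $q_b$ with $b$ bounded, is irregular with probability at most $Ce^{-c\sigma d}$. On regular pairs, for bounded $b$,*

$$\Lambda(x)q_b(x,y)\approx Re^{b\delta/2-b^2\Theta/8}\approx\Lambda(y)q_{-b}(y,x),\tag{18}$$

*and*

$$\bar Q=Re^{-IT/8}\min\{e^{-\xi/2}\cosh t,\ e^{\xi/2}\cosh t'\}\qquad\text{for RWM},\tag{19}$$

$$\bar Q\approx R\min\{e^{\beta\delta/2-\beta^2\Theta/8}\cosh t,\ e^{-\beta'\delta/2-\beta'^2\Theta/8}\cosh t'\}\qquad\text{for MALA}.\tag{20}$$

**PROOF.** The summands defining $D$ are subexponential under $f_*$. Bernstein's inequality gives the first bound. The factor $\sqrt d$ in $\Lambda$ is absorbed because $\sigma d\ge c\sqrt d$.

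For the second bound, write $z=\sigma Z+w$, where $|w|\le Ch\sqrt d$. Both choices of $F$ are sums of one-dimensional functions with bounded Lipschitz second derivatives. On $\{|Z|\le\frac32\sqrt d\}$, each Taylor error is therefore at most

$$h\Big|\sum_i\partial_i^2F(x)(Z_i^2-1)\Big|+Ch\sum_iZ_i^2\min\{1,\sigma|Z_i|\}+C\sigma T.$$

The second sum has mean $O(\sigma d)$, so Bernstein's inequality applies again.

On a regular pair, up to errors $o(T)$,

$$z\cdot\nabla S(x)=z\cdot\nabla S(y)=\delta,\qquad z\cdot\nabla G(x)=\xi+IT/2,\qquad z\cdot\nabla G(y)=\xi-IT/2.$$

Also, $h|\nabla G+b\nabla S|^2=IT+b^2\Theta+o(T)$ at both endpoints. Substitution in the normal densities gives (18). Then (19) and (20) follow from (1) and (5). ∎

Since $\sigma d=T/\sigma$, these exceptional probabilities are $o(e^{-KT})$ for every fixed $K$.

### A.4 Proof of Theorem 1

Let $T\to\ell^2>0$, and let $x\in D$ have $|t|\le M$. For RWM, Lemma 4 gives

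$$(\delta,\xi)=(\sigma Z\cdot\nabla S(x),\ \sigma Z\cdot\nabla G(x)-IT/2)+o_P(1).$$

The two components converge to the independent normal variables in (7). For MALA, $\delta=\sigma Z\cdot\nabla S(x)+\beta\Theta/2+o_P(1)$, and by (18) the acceptance ratio converges to that of (8). In both cases, for bounded continuous $k$,

$$\frac1{\Lambda(x)}\int\bar Q(x,y)k(t,S(y))\,dy-\int Q_\ell(t,t')k(t,t')\,dt'\to0,\tag{21}$$

uniformly over such $x$. The first term is bounded by $\|k\|_\infty\cosh t$ for every $x$, so $D^c$ can be neglected.

*Upper bound.* Let $\psi$ be Lipschitz and equal to the sign function outside a compact interval. Then $\mathrm{Var}_\pi(\psi(S))\to1$. By (12), (21) and (14), letting $M\to\infty$ last,

$$\mathcal E(\psi(S))/\varepsilon_d\to\mathcal E_\ell(\psi)<\infty.$$

Such $\psi$ are dense among admissible functions, and $\mathcal E_\ell$ is a bounded form on $L^2(\cosh t\,dt)$. Hence $\limsup\mathrm{Gap}/\varepsilon_d\le\kappa(\ell)<\infty$.

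If instead $T\to0$, Lemma 1 gives $\mathsf E\delta^2\to0$ uniformly on $|t|\le M$. With (14), the same test function gives the limit 0.

*Lower bound.* Pass to a subsequence on which $\mathrm{Gap}/\varepsilon_d$ tends to its lower limit $\kappa'$. Lemmas 2 and 3 supply functions $v$ with $|v|\le1$ and

$$\mathcal E(v)/\varepsilon_d\le\kappa'+o(1),\qquad\int_N(v\mp1)^2e^{\pm S}d\Lambda\le C.$$

By (12), along a further subsequence, the image of $v\Lambda$ under $S$ converges vaguely to $\psi(t)\,dt$ with $|\psi|\le1$. Applying Cauchy–Schwarz against compactly supported test functions gives $\int(\psi\mp1)^2e^{\pm t}dt\le C$. So $\psi$ is admissible.

Let $k(t,t')$ be continuous, antisymmetric and compactly supported. Then

$$\frac{\mathcal E(v)}{\varepsilon_d}\ge\iint\bar Q\,\big[k\,(v(y)-v(x))-\tfrac12k^2\big]=\iint\bar Q\,\big[-2k\,v(x)-\tfrac12k^2\big].$$

By (21), the right side tends to $\iint Q_\ell[k\,(\psi(t')-\psi(t))-\frac12k^2]$. Taking the supremum over $k$ gives $\kappa'\ge\mathcal E_\ell(\psi)\ge\kappa(\ell)$. With the upper bound, these are equalities. Finally, $\mathcal E_\ell(\psi)>0$, because $Q_\ell>0$ and an admissible function is not constant. ∎

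### A.5 Proof of Theorem 2

*Upper bounds.* Take $t_0=0$ for RWM, and $t_0=\tanh^{-1}(1/3)$ for MALA. Since $\pi(S<t_0)\to\frac12$, for large $d$ we have

$$\mathrm{Gap}/\varepsilon_d\le5\iint_{t<t_0\le t'}\bar Q.$$

By (14) and Lemma 4, it suffices to consider regular pairs with $|t|,|t'|\le KT$, for a large fixed $K$. By (12), $\Lambda(|S|\le KT)\le e^{o(T)}$. Note also that $\cosh t\cosh t'\le Ce^\delta$ on these pairs.

For RWM, bound the minimum in (19) by the geometric mean:

$$\bar Q\lesssim Re^{\delta/2-IT/8}\approx\Lambda(x)q_1(x,y)\,e^{(J-I)T/8}.$$

Integration gives the required bound.

For MALA, first suppose $t'\le\sqrt T$. Since $\delta\ge0$ and $\beta'\ge1/3$, the second term of (20) gives

$$\bar Q\lesssim Re^{-\Theta/72}\approx\Lambda(y)q_0(y,x)\,e^{-\Theta/72}.$$

If $t'>\sqrt T$, then $\beta'=1-o(1)$, and the geometric mean in (20) gives

$$\bar Q\lesssim Re^{(1+\beta)\delta/4-(1+\beta^2)\Theta/16}\approx\Lambda(x)q_{(1+\beta)/2}(x,y)\,e^{-(1-\beta)^2\Theta/32}.$$

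Here $\beta$ depends only on $x$, and $\beta\le1/3$ implies $(1-\beta)^2/32\ge1/72$. Integrating in both cases completes the upper bound.

*Lower bounds.* Let $\chi$ be the claimed limit. Suppose that $\mathrm{Gap}<\varepsilon_de^{(\chi-\zeta)T}$ along a subsequence, for some $\zeta>0$. As $T=o(d)$, Lemmas 2 and 3 give functions $v$ with

$$\mathcal E(v)\le2\varepsilon_de^{(\chi-\zeta)T},\qquad\int_N(v\mp1)^2e^{\pm S}d\Lambda\le e^{C_1T}.\tag{22}$$

We shall carry the values of $v$ from the center toward one of the modes, and contradict the second bound.

Choose $\omega\to0$ so slowly that $\omega\sqrt T\to\infty$, $\omega/\sigma\to\infty$ and $\Lambda(|S|\le\omega)\ge\omega$. This is possible by (12). Say that a set $B$ is *heavy at $s$* if $\Lambda(B\cap\{|S-s|\le\omega\})\ge e^{-o(T)}$. The whole space is heavy at 0.

*Step 1: moving mass.* Let $B$ be heavy at $s$, where $s,s'=O(T)$ and $2(s'-s)/\Theta\to b$. Take $x\in B\cap D$ with $|t-s|\le\omega$. Under $q_{b'}(x,\cdot)$, the mean of $S(Y)$ is continuous in $(x,b')$ and equals $t+b'\Theta/2+o(T)$. We can therefore choose a measurable $b(x)=b+o(1)$ making this mean exactly $s'$.

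The variables $u(Y_i)$ are independent. Their variances sum to $\Theta+o(T)$, and each has absolute third central moment $O(\sigma^3)$. The Berry–Esseen theorem gives

$$\mathsf P(|S(Y)-s'|\le\omega)\ge(c\omega-C\sigma)/\sqrt T\ge2/T.$$

Discard the irregular pairs and those with $|\sigma Z\cdot\nabla G(x)|>T^{3/4}$. These have probability $o(1/T)$. There remains a set $H$ of regular pairs on which

$$x\in B,\qquad|t-s|\le\omega,\qquad|t'-s'|\le\omega,\qquad\xi=o(T).$$

It has mass at least $e^{-o(T)}$ under $\nu(x,y)=\Lambda(x)q_{b(x)}(x,y)$. By (18), on $H$,

$$\nu\approx Re^{b^2\Theta/8}\approx\Lambda(y)q_{-b}(y,x).\tag{23}$$

It follows that any set which contains $y$ for at least half of the $\nu$-mass of $H$ is heavy at $s'$.

*Step 2: moving the values of $v$.* By (19), (20) and (23), $\bar Q\approx e^{\mathcal X}\nu$ on $H$, where

$$\mathcal X=\begin{cases}\min\{|s|,|s'|\}-IT/8-b^2\Theta/8,&\text{for RWM},\\[2pt] \min\{|s|-(b-\tanh s)^2\Theta/8,\ |s'|-(b+\tanh s')^2\Theta/8\},&\text{for MALA}.\end{cases}$$

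Call the move $s\to s'$ *good* if $\mathcal X\ge\chi T-o(T)$. Fix $\eta>0$. For a good move, (22) shows that the part of $H$ where $|v(y)-v(x)|>\eta$ has $\nu$-mass at most $e^{-\zeta T+o(T)}$. Hence, if $\{v\ge\vartheta\}$ is heavy at $s$, then $\{v\ge\vartheta-\eta\}$ is heavy at $s'$. The same holds for $-v$.

*Step 3: the routes.* For RWM, start at $\Theta/4$, where the whole space is heavy by Step 1. Every move between neighbors in $\Theta/4+(\Theta/2)\mathbf Z$ has $|b|=1$ and $\mathcal X\ge(\Theta-IT)/8$. All these moves are good.

For MALA, start at 0 and use the route

$$0\to-t_0\to-\Theta/3\to-\Theta/3-\Theta/2\to-\Theta/3-\Theta\to\cdots$$

or its mirror image. The first move has $b=0$ and $\mathcal X=-\Theta/72+o(T)$. The second has $b=-2/3$ and

$$\mathcal X=\min\{-\tfrac1{72},\ \tfrac13-\tfrac{25}{72}\}\,\Theta+o(T)=-\Theta/72+o(T).$$

Later moves have $b=-1$ and $\mathcal X=|s|+o(T)$. Again all moves are good.

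Along a subsequence, either $\{v\ge0\}$ or $\{v\le0\}$ is heavy at the starting point. In the first case, make a fixed number $j$ of moves to the left, reaching some $s\le-(C_1+1)T$. Taking $\eta=1/(2j)$ shows that $\{v\ge-\frac12\}$ is heavy at $s$. Since $s=O(T)=o(d)$, the window around $s$ lies in $N$. Therefore

$$\int_N(v+1)^2e^{-S}d\Lambda\ge e^{(C_1+1)T-o(T)},$$

contradicting (22). In the second case, move to the right instead. ∎

### A.6 Proofs of (10) and of Theorems 3 and 4

*Proof of* (10). Theorems 1 and 2 give $d\,\mathrm{Gap}/\gamma\to0$, with $\gamma=e^{-C(1+T)}$. By (15), $\mathcal E(v)\ge c\gamma\,\mathrm{Var}_\pi(v)/d$ whenever $\pi_+(v)=\pi_-(v)=0$. By the min–max principle, the spectrum of $1-P$ on mean-zero functions thus consists of the simple eigenvalue $\mathrm{Gap}$ and a part above $c\gamma/d$.

By (15) again, the normalized eigenfunction, with a suitable sign, tends to $\pm1$ in $L^2(\pi_\pm)$. Its inner product with $k$ therefore tends to $\Delta$. The spectral formula for the asymptotic variance gives

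$$\mathrm{Var}_\pi(k)\,\tau_k=(2\Delta^2+o(1))/\mathrm{Gap}+O(d/\gamma),$$

which proves (10).

*Optimal scalings.* Suppose $\chi\ne0$. Theorem 2 holds for every sequence in its range. Hence there are $\sigma_0,T_0>0$ such that

$$\big|T^{-1}\log(\mathrm{Gap}/\varepsilon_d)-\chi\big|\le|\chi|/2\qquad\text{whenever }\sigma\le\sigma_0,\ T\ge T_0.$$

If $\chi<0$, this and Theorem 1 confine optimal values of $T$ to a compact subset of $(0,\infty)$. Comparison with $\sigma=\ell/\sqrt d$, for each $\ell$, shows that the limit points maximize $\kappa$.

If $\chi>0$, comparison with $\sigma_0$ gives an exponential gain, and forces $\sigma_d\ge\sigma_0/2$ for large $d$. Theorem 4(ii) is immediate from Theorems 1 and 2.

*Acceptance rates.* Let $T$ be bounded and $X\sim\pi_+$. Since $\mathsf E_fu>0$, the law of large numbers and Lemma 1 show that $S(X),S(Y)\ge cd$ with probability tending to 1. At such points, $\log\pi-\log(\pi_+/2)$ and its gradient are exponentially small. The limiting acceptance rate is therefore that of the product target.

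For RWM, this is the stated formula [Roberts, Gelman and Gilks (1997)]. For MALA, each coordinate contributes

$$g(y)-g(x)-\tfrac12(y-x)(g'(x)+g'(y))+\tfrac h8(g'(x)^2-g'(y)^2)$$

to the log acceptance ratio. This has mean absolute value $O(\sigma^3)$. As $\sigma^3d\to0$, the acceptance rate tends to 1.

Finally, bounding the minimum in (1) by the geometric mean shows that the RWM acceptance rate is at most

$$\frac12\sum_{i,j=\pm1}\big(\mathsf EA_{ij}(\sigma Z_1)\big)^d,\qquad A_{ij}(z)=\int\sqrt{f(ix)f(j(x+z))}\,dx.$$

Here $A_{ij}\le1$, and $A_{ij}(z)\to0$ as $|z|\to\infty$. The bound is thus exponentially small, uniformly over $\sigma\ge\sigma_0/2$. ∎

### A.7 Proof of Theorem 5

*Part* (i). We show that scalings above $\sigma_0$ have gaps exponentially smaller than $\varepsilon_d$.

For RWM, note that $\pi\le\pi_\pm$ on $\{\pm S>0\}$, and that $\rho(\sigma)=\iint\sqrt{f(-x)f(y)}\,\varphi_\sigma(y-x)\,dx\,dy$. Testing with the sign of $S$ gives

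$$\mathrm{Gap}(\sigma)\le4\rho(\sigma)^d.\tag{24}$$

For $\mu<1$, $\rho(\sigma)$ decreases strictly from $\rho(0)=\rho$, as required.

For MALA, use the coordinates of (2), so that $\mathrm{Gap}\le4\iint_{x_1<0<y_1}Q$. Put $k=h/4$. If we bound $Q$ by the geometric mean, the integral factorizes. A normal integral shows that each of the last $d-1$ coordinates contributes $(1+k^3)^{-1/2}$. The first contributes at most 1, which settles $h\ge8$.

For $\sigma_0^2\le h\le8$, fix a small $\eta>0$ and consider three regions.

1. If $|x_1|,y_1\le\eta m$, the first coordinate contributes at most $e^{-m^2/2+\eta m^2+o(d)}$. For small $\eta$, the other coordinates outweigh the term $\eta m^2$.

2. If $|x_1|\le1$ and $y_1>\eta m$, use $Q\le\pi(x)q(x,y)$ instead. The proposal mean of $y_1$ is at most 3, so the mass is at most $e^{-m^2/2-\eta^2m^2/16+o(d)}$. The mirror region is the same.

3. If $|x_1|,y_1\ge1$, then $\tanh(mx_1)$ and $\tanh(my_1)$ can be replaced by $-1$ and $1$ at a cost $e^{o(d)}$. With $x_1=-ms$ and $y_1=ms'$, the first-coordinate exponent is $-m^2\{V(s,s')+V(s',s)\}/2$, where
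$$V(s,s')=\tfrac12(s-1)^2+\tfrac1{2h}\big(s+s'-\tfrac h2(s-1)\big)^2.$$
By convexity and symmetry, the minimum of the average occurs at $s=s'$, and equals $1/\{2(1-k+k^2)\}$.

It remains to check that

$$\frac{\mu^2}{1-k+k^2}+\log(1+k^3)>\mu^2.$$

This is clear for $0<k\le1$. For $k>1$, it follows from $\mu<1$ and

$$\log(1+k^3)>\log(1-k+k^2)\ge1-(1-k+k^2)^{-1}.$$

*Part* (ii). Put $A(\ell)=2\Phi(-\ell/2)$, $\Theta=\mu^2\ell^2$ and $c_0=\int\operatorname{sech}t\,dt$. Let $\delta\sim N(0,\Theta)$ be independent of the variable $\xi$ in (7). For $w,w'>0$,

$$A(\ell)\min\{w,w'\}\le\mathsf E\min\{w,e^\xi w'\}\le A(\ell)\sqrt{ww'}.\tag{25}$$

The first bound uses $\mathsf E\min\{1,e^\xi\}=A(\ell)$. For the second, the expectation equals $\sqrt{ww'}\,e^{-\ell^2/8}\,\mathsf Ee^{-|\ell Z_1+\log(w'/w)|/2}$, and the last factor is largest when $w=w'$.

We claim that

$$2A(\ell)\,\mathsf E\frac{\delta^2}{c_0+2|\delta|}\le\kappa(\ell)\le\frac{2A(\ell)}{c_0}\,\mathsf E\big[\delta^2e^{|\delta|/2}\big].\tag{26}$$

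For the lower bound, fix $\delta>0$. Along almost every lattice $t+\delta\mathbf Z$, an admissible function increases by a total of 2. The sum of the reciprocals of $\min\{\cosh s,\cosh(s+\delta)\}$ over this lattice is at most $c_0/\delta+2$. Apply (25) and Cauchy–Schwarz, and integrate over $t\in[0,\delta)$ and $\delta>0$.

For the upper bound, take $\psi'=(2/c_0)\operatorname{sech}$. Apply Cauchy–Schwarz to $\int_t^{t'}\psi'$, and use $\sqrt{\cosh t\cosh t'}\le e^{|\delta|/2}\cosh s$ for $s$ between $t$ and $t'$.

By (26), $\kappa(\ell)/\mu^2\to(2/c_0)\ell^2A(\ell)$ uniformly in $\ell$ as $\mu\downarrow0$. The maximizers therefore tend to the maximizer $\ell\doteq2.38$ of $\ell^2A(\ell)$, where $A(\ell)\doteq0.234$.

For $\mu\uparrow1$, let $p(t)=e^t/(2\cosh t)$, so that $\tanh=2p-1$. For $t<t'$, we have $(p(t')-p(t))^2<\min\{1-p(t),p(t')\}$. Hence

$$\kappa(\ell)\le\mathcal E_\ell(\tanh)<2\,\mathsf E\int\min\{e^{-t},e^{t+\delta+\xi}\}\,dt=4e^{(\Theta-\ell^2)/8}.\tag{27}$$

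We show that this bound is asymptotically attained as $\ell\to\infty$, uniformly for $\mu\in[\frac12,1]$. Let $\psi$ be admissible, with $\mathcal E_\ell(\psi)$ at most the right side of (27). Translation by $\delta\ge1$ has norm at most $e^{-1/2}$ on $L^2((0,\infty),e^tdt)$. Thus $\|\psi-1\|\le C\|\psi(\cdot+\delta)-\psi\|$ in this space. Averaging the squares over $\delta\ge1$ and using (25) gives

$$\int_0^\infty(\psi-1)^2e^t\,dt\le C\mathcal E_\ell(\psi)/A(\ell)\le C\ell e^{\Theta/8}.$$

So $\int_{\Theta/5}^\infty(\psi-1)^2dt\to0$, and similarly on the negative half-line.

On $t<0<t'$, $Q_\ell$ dominates $\frac12n(t'-t)\,\mathsf E\min\{e^{-t},e^{t'+\xi}\}$. The latter has total mass $e^{(\Theta-\ell^2)/8}$ on $\mathbf R^2$. After normalization, it is the law of

$$(t,t')=\big(L-\tfrac12(\tilde\delta+\tilde\xi),\ L+\tfrac12(\tilde\delta-\tilde\xi)\big),$$

where $\tilde\delta\sim N(\Theta/2,\Theta)$, $\tilde\xi\sim N(0,\ell^2)$ and the standard Laplace variable $L$ are independent. Both marginal densities are at most $\frac12$. Moreover, $t<-\Theta/5$ and $t'>\Theta/5$ with probability tending to 1. Hence $\psi(t')-\psi(t)\to2$ in probability, and $\kappa(\ell)\sim4e^{(\Theta-\ell^2)/8}$.

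It follows that $\max_\ell\kappa(\ell)\to4$ as $\mu\uparrow1$. By continuity and (27), however, $\mathcal E_\ell(\tanh)$ is bounded away from 4 for bounded $\ell$ and $\mu\in[\frac12,1]$. The maximizers must therefore tend to infinity, and their acceptance rates to 0.

*Part* (iii). At the center $x$ of $\pi_+$, we have $\alpha(x,y)\le\{\pi_+(y)+\pi_-(y)\}/\pi_+(x)$. The acceptance probability there is thus at most $2(1+h)^{-d/2}$. Testing with indicators of small balls and using (24) gives

$$\mathrm{Gap}(\sigma)\le4\min\{\rho(\sigma),(1+h)^{-1/2}\}^d.\tag{28}$$

The function $\rho(\sigma)$ increases strictly up to $h=4(\mu^2-1)$ and decreases afterwards. The minimum in (28) therefore has a unique maximizer, at which $w=h/4\in(0,\mu^2-1]$. Fix this $\sigma$, and call the maximum value $e^{-\lambda}$. It suffices to show that $\mathrm{Gap}(\sigma)\ge e^{-\lambda d-o(d)}$.

Suppose instead that $\mathrm{Gap}(\sigma)<e^{-(\lambda+\zeta)d}$ along a subsequence. By Lemmas 2 and 3, there is $v$ with $\mathcal E(v)\le2e^{-(\lambda+\zeta)d}$ and $v\to\pm1$ in $\pi_\pm$-probability. We work in the coordinates of (4).

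Call a bivariate normal law $\nu$ *cheap* if, for some signs $i,j$, its Kullback–Leibler divergences from both $f(ix)\varphi_\sigma(y-x)$ and $f(jy)\varphi_\sigma(y-x)$ are at most $\lambda+\zeta/3$. The law of large numbers then gives $Q\ge e^{-(\lambda+\zeta/2)d}\nu^{\otimes d}$ with $\nu^{\otimes d}$-probability tending to 1. Hence $v(X)-v(Y)\to0$ in $\nu^{\otimes d}$-probability.

The law $\nu_0\propto\sqrt{f(-x)f(y)}\,\varphi_\sigma(y-x)$ is cheap. Indeed, it is invariant under $(x,y)\mapsto(-y,-x)$, so with $i=-1$ and $j=1$ both divergences equal $-\log\rho(\sigma)\le\lambda$. It has mean $(-\theta,\theta)$ for some $\theta$, and a covariance matrix $\Sigma_0$ with equal diagonal entries.

Let $K(\Sigma)$ be the divergence of $N(0,\Sigma)$ from $\varphi_1(x)\varphi_\sigma(y-x)$. This is convex in $\Sigma$. If $\Sigma$ has equal diagonal entries, then with $i=j=1$ both divergences of $N((s,s),\Sigma)$ equal

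$$\tfrac12(s-\mu)^2+K(\Sigma).\tag{29}$$

At $(\theta,\Sigma_0)$, this is $-\log\rho(\sigma)-2\theta^2/h\le\lambda$. Next let $\Sigma_1$ have unit variances and correlation $1/(1+2w)$. Then

$$2K(\Sigma_1)=\log\frac{(1+2w)^2}{1+w}-\frac{2w}{1+2w}\le1+\log(1+w)\le-2\log\rho(\sigma).$$

The first inequality holds because $2\log\frac{1+2w}{1+w}\le\frac{2w}{1+w}\le1+\frac{2w}{1+2w}$, and the second because $1+w\le\mu^2$.

By convexity, (29) is at most $\lambda$ on the segment from $(\mu,\Sigma_1)$ to $(\theta,\Sigma_0)$. By uniform continuity, a sufficiently fine subdivision of this segment gives a finite chain of cheap couplings from $N(\mu,1)$ to the second marginal of $\nu_0$. Hence $v(Y)\to1$ in $\nu_0^{\otimes d}$-probability. The mirror argument gives $v(X)\to-1$. This contradicts the cheapness of $\nu_0$. ∎

## REFERENCES

ANDRIEU, C., LEE, A., POWER, S. and WANG, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. *Ann. Appl. Probab.* **34** 4022–4071.

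ANDRIEU, C. and POWER, S. (2026). A direct approach to transferring Poincaré inequalities from diffusions to Markov chains. arXiv:2612.42881.

BOVIER, A. and DEN HOLLANDER, F. (2015). *Metastability: A Potential-Theoretic Approach*. Springer, Cham.

CEPERLEY, D. M. and DEWING, M. (1999). The penalty method for random walks with uncertain energies. *J. Chem. Phys.* **110** 9812–9820.

CHEWI, S., LU, C., AHN, K., CHENG, X., LE GOUIC, T. and RIGOLLET, P. (2021). Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. In *Conference on Learning Theory*. arXiv:2012.12810.

CHRISTENSEN, O. F., ROBERTS, G. O. and ROSENTHAL, J. S. (2005). Scaling limits for the transient phase of local Metropolis–Hastings algorithms. *J. Roy. Statist. Soc. Ser. B* **67** 253–268.

HAJŁASZ, P. (1996). Sobolev spaces on an arbitrary metric space. *Potential Anal.* **5** 403–415.

LOVÁSZ, L. and SIMONOVITS, M. (1993). Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms* **4** 359–412.

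MADRAS, N. and RANDALL, D. (2002). Markov chain decomposition for convergence rate analysis. *Ann. Appl. Probab.* **12** 581–606.

MANGOUBI, O., PILLAI, N. S. and SMITH, A. (2018). Does Hamiltonian Monte Carlo mix faster than a random walk on multimodal densities? arXiv:1808.03230.

MANGOUBI, O., PILLAI, N. S. and SMITH, A. (2021). Simple conditions for metastability of continuous Markov chains. *J. Appl. Probab.* **58** 83–105.

QIN, Q. (2026). Decomposition bounds for MCMC with mixture targets: multimodality and heavy-tailedness. arXiv:2611.20513.

ROBERTS, G. O., GELMAN, A. and GILKS, W. R. (1997). Weak convergence and optimal scaling of random walk Metropolis algorithms. *Ann. Appl. Probab.* **7** 110–120.

ROBERTS, G. O. and ROSENTHAL, J. S. (1998). Optimal scaling of discrete approximations to Langevin diffusions. *J. Roy. Statist. Soc. Ser. B* **60** 255–268.

ROBERTS, G. O. and ROSENTHAL, J. S. (2001). Optimal scaling for various Metropolis–Hastings algorithms. *Statist. Sci.* **16** 351–367.

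STONE, C. (1965). A local limit theorem for nonlattice multi-dimensional distribution functions. *Ann. Math. Statist.* **36** 546–551.
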